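# Beyond Homogeneous Platforms: Optimal Ad Attribution for Independent Click Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms can delay their click reports in order to be credited with a conversion. An, Li, Qi, Yu and Zhang (NeurIPS 2025) proposed the Peer-Validated Mechanism (PVM) and proved that it is the most accurate dominant strategy incentive compatible (DSIC) mechanism when click times are independent and identically distributed. We remove the assumption of identical distributions and keep the rest of their model: independent click times with known densities, and a budget that holds in expectation.

For every such prior and every required fairness score $\rho\in[0,1]$, we give an optimal DSIC mechanism, and we determine its exact worst-case accuracy for every number $n\ge2$ of platforms. With no fairness requirement, this accuracy is $1-(1-\frac1n)n^{-1/(n-1)}\sim(\ln n)/n$, so identical platforms are a worst case. With exact fairness, PVM is optimal, and its worst-case accuracy has an exact expression asymptotic to $4/n$. This corrects the published lower bound $(19/27)^{\lceil\log_2n\rceil}$, which fails at $n=4$ and for all $n\ge21$. Finally, the largest factor by which PVM falls short of the optimal DSIC mechanism on a single independent prior is $(\frac14+o(1))\sqrt n$.

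## 1 Introduction

An advertiser who buys traffic from several platforms must decide which of them to credit for each conversion. The usual convention rewards the last click. When the timestamps come from the platforms themselves, this convention also rewards a platform for holding its report back.

An et al. [1] treat this as a mechanism design problem. Their Peer-Validated Mechanism (PVM) credits a platform when all of its peers clicked early enough, so that no platform gains by delaying. Their main result is that PVM is the most accurate DSIC mechanism for homogeneous platforms. For heterogeneous platforms they do not identify an optimal mechanism, and they determine the worst-case accuracy of PVM only for $n=2$. This leaves the following question: *Which truthful mechanism is most accurate when platforms differ, what accuracy can it guarantee, and how much of that accuracy does fairness cost?*

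**Main Contribution.** We answer all three parts in the model of [1], where click times are independent with known densities and the budget holds in expectation. Call a mechanism $\rho$-fair if each platform's expected credit is at least $\rho$ times its probability of having the last click. We introduce the Quantile-Validated Mechanism $\mathrm{QVM}_\rho$ and prove that it is an optimal $\rho$-fair DSIC mechanism on every prior (Theorem 1). We then find its exact worst-case accuracy for all $n$ and $\rho$, together with a prior that attains it (Theorem 2). Table 1 lists the consequences.

**Table 1: Results for independent heterogeneous platforms.** Here $\phi^k$ is the $k$-th iterate of $\phi(v)=v-v^2/4$.

| | An et al. [1] | This paper |
|---|---|---|
| Optimal DSIC mechanism | homogeneous priors only | every prior and every $\rho$ (Theorem 1) |
| Worst-case accuracy of the optimal mechanism | at most $1-(1-\frac1n)n^{-1/(n-1)}$ | exactly this value (Theorem 3) |
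| Worst-case accuracy of PVM | $19/27$ for $n=2$ | $\min_{p\in[0,1]}\{p^2+(1-p)\phi^{n-1}(1+p)\}$ (Theorem 4) |
| Worst-case optimal $\rho$-fair accuracy | not studied | exact (Theorem 2), and $\sim\frac1n\big(2\sqrt\rho+\sqrt{(1-\rho)\ln n}\big)^2$ (Theorem 5) |
| Largest ratio of the optimum to PVM | not studied | $\frac14\sqrt n+O(n^{1/3})$ (Theorem 6) |

Theorem 8 of [1] also states that PVM has accuracy at least $(19/27)^{\lceil\log_2n\rceil}$. Section 3.2 shows that this is false in general.

The analysis rests on a dual formula. It writes the optimal accuracy in terms of a random cost paid by the platform with the last click, where the joint law of the platforms' costs does not depend on the prior. A worst prior is then one that always gives the last click to the cheapest platform. Complete proofs are in the appendices.

**Related Work.** The closest work is [1]. The model, the fairness score and the idea of validating a platform by a threshold on its peers' reports all come from there. So do the optimality of threshold rules at a fixed expected credit [1, Lemma 1] and the resulting program over thresholds, which [1] solves in the homogeneous case. We know of no later work that solves the heterogeneous case. Berman [2] studies the incentives created by attribution rules in a different model.

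Peer validation is related to impartial selection [3, 4], which has also been studied with priors [5]. There, agents nominate one another instead of reporting their own types.

Several of our tools are familiar from other settings. Dividing an ex ante budget among agents by equalizing marginal returns is standard in auction design [6, 7]. Up to an affine change of variable, $\phi$ is the recursion of the Cayley–Moser stopping problem, whose asymptotics are classical [8]. Our closing observation on correlated priors adapts the Ramsey argument of Moran, Snir and Manber [9]. Gravin, Sun and Tang [10] construct distributions that hide ranks in the same sense.

## 2 Model and Preliminaries

This section recalls the model of [1] and adds a fairness parameter.

### 2.1 Advertising Attribution Model

There are $n\ge2$ platforms, and the conversion occurs at time $0$. Platform $i$ has click time $t_i\le0$ with CDF $F_i$. The click times are independent and have densities, which may vanish on intervals. Except in Proposition 2, a *prior* means such a profile $\boldsymbol F=(F_i)_{i\in[n]}$. We set $F_i(-\infty)=0$ and write

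$$w=\arg\max_j t_j,\qquad \beta_i=\Pr[w=i],\qquad G_i=\prod_{j\ne i}F_j .$$

The index $w$ is almost surely unique. Platform $i$ chooses a delay $\tau_i\ge0$ and reports $r_i=t_i+\tau_i$.

### 2.2 Attribution Mechanism

A mechanism $\mathcal M$ knows $\boldsymbol F$ and gives platform $i$ a measurable credit $x_i(\boldsymbol r)$. It is *feasible* if

$$0\le x_i\le1,\qquad x_i(\boldsymbol r)=0\text{ when }r_i>0,\qquad \mathbb E\Big[\sum_ix_i(\boldsymbol t+\boldsymbol\tau)\Big]\le1\text{ for all }\boldsymbol\tau\ge\boldsymbol0 .$$

It is *DSIC* if no delay ever increases a platform's own credit. Equivalently, each $x_i$ is non-increasing in $r_i$ [1, Theorem 1]. The *accuracy* of a DSIC mechanism is

$$\mathrm{ACC}(\mathcal M;\boldsymbol F)=\sum_i\mathbb E\big[x_i(\boldsymbol t)\,\mathbb I[w=i]\big].$$

**Definition 1 ($\rho$-fairness).** For $\rho\in[0,1]$, a DSIC mechanism is *$\rho$-fair* if $\mathbb E[x_i(\boldsymbol t)]\ge\rho\beta_i$ for all $i$.

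This says that the fairness score of [1] is at least $\rho$. The condition is vacuous at $\rho=0$. At $\rho=1$, feasibility forces $\mathbb E[x_i(\boldsymbol t)]=\beta_i$, which is the property called *Fair* in [1].

Let $\mathrm{OPT}_\rho(\boldsymbol F)$ be the supremum of the accuracy over feasible, DSIC, $\rho$-fair mechanisms, and let

$$A_n(\rho)=\inf_{\boldsymbol F}\mathrm{OPT}_\rho(\boldsymbol F).$$

On truthful reports, PVM is the rule $x_i(\boldsymbol t)=\mathbb I[\max_{j\ne i}t_j\le\alpha_i]$, where $G_i(\alpha_i)=\beta_i$. We need nothing else about it.

## 3 The Quantile-Validated Mechanism

Suppose platform $i$ is credited when all its peers click by time $\theta_i$. If we raise $\theta_i$ slightly, the added credit is correct with probability about $1-F_i(\theta_i)$. PVM can leave these marginal returns very unequal. Our mechanism first pays what fairness requires, and spends the rest of the budget where the marginal return is largest.

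**Definition 2 (Quantile-Validated Mechanism).** For $\boldsymbol\theta\in[-\infty,0]^n$, put $e_i=G_i(\theta_i)$ and $q_i=1-F_i(\theta_i)$. Call $\boldsymbol\theta$ *$\rho$-balanced* if

$$\sum_ie_i=1,\qquad e_i\ge\rho\beta_i\text{ for all }i,\qquad q_i=\max_jq_j\text{ whenever }e_i>\rho\beta_i. \tag{1}$$

The mechanism $\mathrm{QVM}_\rho$ fixes any $\rho$-balanced $\boldsymbol\theta$ and sets

$$x_i(\boldsymbol r)=\mathbb I[r_i\le0]\cdot\mathbb I\big[\max_{j\ne i}r_j\le\theta_i\big].$$

For $\rho=0$ and strictly increasing CDFs, the thresholds are $\theta_i=F_i^{-1}(u)$ for a common level $u$ that exhausts the budget. For $\rho=1$, condition (1) reduces to $G_i(\theta_i)=\beta_i$, so $\mathrm{QVM}_1$ agrees with PVM on truthful reports.

**Proposition 1.** For every prior and every $\rho\in[0,1]$, $\rho$-balanced thresholds exist, and $\mathrm{QVM}_\rho$ is feasible, DSIC and $\rho$-fair.

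### 3.1 Optimality of QVM for Heterogeneous Platforms

For $q\in[0,1]$, call platform $i$ *$q$-late* if $F_i(t_i)>1-q$. This event has probability $q$. Define

$$\ell_i(q)=\Pr[w=i\text{ and }i\text{ is not }q\text{-late}],$$

and, for $\boldsymbol q\in[0,1]^n$,

$$D_\rho(\boldsymbol q;\boldsymbol F)=(1-\rho)\max_iq_i+\sum_i\big(\rho q_i\beta_i+\ell_i(q_i)\big).$$

**Theorem 1.** For every independent prior $\boldsymbol F$ and every $\rho\in[0,1]$,

$$\mathrm{ACC}(\mathrm{QVM}_\rho;\boldsymbol F)=\mathrm{OPT}_\rho(\boldsymbol F)=\min_{\boldsymbol q\in[0,1]^n}D_\rho(\boldsymbol q;\boldsymbol F).$$

In particular, $\mathrm{QVM}_0$ is optimal among all feasible DSIC mechanisms, and the accuracy of PVM is $\mathrm{OPT}_1(\boldsymbol F)$.

For homogeneous platforms, the common threshold of PVM is $0$-balanced, so Theorem 1 contains Theorem 5 of [1]. The proof uses a dual form of [1, Lemma 1].

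**Lemma 1.** For every feasible DSIC mechanism, every $i$ and every $q\in[0,1]$,

$$\mathbb E\big[x_i(\boldsymbol t)\,\mathbb I[w=i]\big]\le q\,\mathbb E[x_i(\boldsymbol t)]+\ell_i(q).$$

Equality holds if $x_i(\boldsymbol t)=\mathbb I[\max_{j\ne i}t_j\le\theta]$ and $q=1-F_i(\theta)$.

The reason is that a DSIC rule cannot favor a platform for being late. At most a $q$ fraction of its expected credit is therefore paid while it is $q$-late. Summing over platforms bounds the accuracy by $D_\rho$, and the conditions (1) make every step tight.

### 3.2 Accuracy Analysis

We now minimize over priors. For $\boldsymbol q\in[0,1]^n$, let $S_0=1$ and $S_i=\prod_{j\le i}(1-q_j)$, and set

$$\Phi_\rho(\boldsymbol q)=(1-\rho)\max_iq_i+\rho\sum_{i=1}^nq_i^2S_{i-1}+(1+\rho q_1)S_n .$$

The *staircase prior* $\boldsymbol F^{\boldsymbol q}$ gives $t_i$ density $q_i$ on $(-i,-i+1)$ and density $1-q_i$ on $(-n-i,-n-i+1)$.

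**Theorem 2.** For all $n\ge2$ and $\rho\in[0,1]$, the worst-case accuracy of $\mathrm{QVM}_\rho$ over independent priors is

$$A_n(\rho)=\min_{\boldsymbol q\in[0,1]^n}\Phi_\rho(\boldsymbol q).$$

It is attained at $\boldsymbol F^{\boldsymbol q}$ for any minimizer $\boldsymbol q$.

For the proof, give platform $i$ the cost $C_i=\rho q_i+\mathbb I[i\text{ is not }q_i\text{-late}]$. The sum in $D_\rho$ equals $\mathbb E[C_w]$. This is at least $\mathbb E[\min_iC_i]$, which does not depend on the prior. The staircase prior orders the clicks so that equality holds.

The two extreme values of $\rho$ give simpler expressions.

**Theorem 3.** For $n\ge2$ independent heterogeneous platforms, the worst-case accuracy of the optimal DSIC mechanism is

$$A_n(0)=1-\Big(1-\frac1n\Big)\Big(\frac1n\Big)^{\frac1{n-1}} .$$

This is the value that [1, Theorem 6] obtains for homogeneous platforms. With the right thresholds, it is guaranteed on every independent prior.

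**Theorem 4.** Let $\phi(v)=v-v^2/4$, with $k$-th iterate $\phi^k$. For $n\ge2$ independent heterogeneous platforms, the worst-case accuracy of PVM is

$$A_n(1)=\min_{p\in[0,1]}\big\{p^2+(1-p)\,\phi^{n-1}(1+p)\big\}.$$

Moreover,

$$\frac4{n+4+\ln n}\le A_n(1)\le\frac4{n+3}.$$

For $n=2$, the expression in braces is $1-(1-p)(1+p)^2/4$. Its minimum is $19/27$, at $p=1/3$, which recovers Theorem 7 of [1]. Table 2 evaluates the formulas for small $n$.

**Table 2: Worst-case accuracy for heterogeneous platforms (rounded).**

| $n$ | $\mathrm{QVM}_0$ | PVM | Lower bound for PVM stated in [1] |
|---|---|---|---|
| 2 | 0.7500 | 0.7037 | 0.7037 |
| 3 | 0.6151 | 0.5685 | 0.4952 |
| 4 | 0.5275 | 0.4825 | 0.4952 (false) |
| 5 | 0.4650 | 0.4215 | 0.3485 |

**Corollary 1.** For $n=4$ and for every $n\ge21$, we have $A_n(1)<(19/27)^{\lceil\log_2n\rceil}$.

Thus Theorem 8 of [1] does not hold as stated. Its proof multiplies two-platform guarantees along a binary tree. Below the root, these guarantees would have to hold conditionally on the subtree containing the last click, and that conditioning changes the prior.

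### 3.3 The Price of Fairness

By Theorems 3 and 4, exact fairness lowers the worst-case accuracy from about $(\ln n)/n$ to about $4/n$. The next theorem describes the whole transition.

**Theorem 5.** For independent priors, as $n\to\infty$ and uniformly in $\rho\in[0,1]$,

$$A_n(\rho)=(1+o(1))\,\frac{\big(2\sqrt\rho+\sqrt{(1-\rho)\ln n}\big)^2}{n}.$$

Hence every fixed $\rho<1$ retains the order $(\ln n)/n$. In a near-worst staircase, the first $m$ platforms hold almost all of the last-click probability and contribute about $4\rho/m$. The remaining platforms bring $S_n$ down to about $1/n$ and contribute about $(1-\rho)\ln n/(n-m)$. Optimizing over $m$ gives the formula.

On an individual prior, fairness can cost much more than a logarithmic factor.

**Theorem 6.** Let $R_n$ be the supremum of $\mathrm{OPT}_0(\boldsymbol F)/\mathrm{ACC}(\mathrm{PVM};\boldsymbol F)$ over independent priors with $n$ platforms. Then

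$$\frac{\sqrt{n+2}}4\le R_n\le\frac{\sqrt n}4+O(n^{1/3}).$$

For the lower bound, one platform clicks last with probability $p\approx2/\sqrt n$ and is very early otherwise. Always crediting it gives accuracy at least $p$, whereas PVM can be held to about $p^2+4/n$. For the upper bound, we show that a term of about $4/n$ remains in the accuracy of PVM after all such platforms are set aside.

## 4 Conclusion and Discussion

For independent click times, we have found an optimal DSIC attribution mechanism for every prior and fairness level, and its exact worst-case accuracy for every number of platforms. Heterogeneity does not reduce the accuracy that can be guaranteed, unless fairness is required as well.

Independence is needed for these guarantees. The discussion in [1] states a $1/n$ guarantee under correlation and suggests that the homogeneous results carry over. In fact $1/n$ is tight even for symmetric platforms, so the homogeneous accuracy formula does not carry over.

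**Proposition 2.** Fix $n\ge2$, and allow $\boldsymbol t$ to have any joint density on $(-\infty,0]^n$. Some feasible, DSIC, $1$-fair mechanism always has accuracy at least $1/n$. For every $\varepsilon>0$, there is an exchangeable density on which every feasible DSIC mechanism has accuracy at most $1/n+\varepsilon$.

We leave two questions open. One is the optimal accuracy when total credit must be at most one on every conversion. The other is how many samples suffice to learn nearly optimal thresholds.

## A Missing Proofs in Section 3

### A.1 Proof of Proposition 1

**Step 1: Existence of thresholds.** Each $G_i$ is continuous on the compact interval $[-\infty,0]$ and runs from $0$ to $1$. Choose $\underline\theta_i$ with $G_i(\underline\theta_i)=\rho\beta_i$.

To handle flat parts of the CDFs, take $\varepsilon\in(0,1)$ and let $F_i^\varepsilon(t)=(1-\varepsilon)F_i(t)+\varepsilon\exp(t)$. This is an increasing homeomorphism from $[-\infty,0]$ to $[0,1]$. Put

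$$\theta_i^\varepsilon(u)=\max\{\underline\theta_i,(F_i^\varepsilon)^{-1}(u)\}.$$

The function $u\mapsto\sum_iG_i(\theta_i^\varepsilon(u))$ is continuous, equals $\rho$ at $u=0$, and equals $n$ at $u=1$. Hence it equals $1$ at some $u^\varepsilon$. Writing $\theta_i^\varepsilon=\theta_i^\varepsilon(u^\varepsilon)$, we have $F_i^\varepsilon(\theta_i^\varepsilon)\ge u^\varepsilon$, with equality if $\theta_i^\varepsilon>\underline\theta_i$.

By compactness, $(u^\varepsilon,\boldsymbol\theta^\varepsilon)$ converges to some $(u,\boldsymbol\theta)$ along a sequence $\varepsilon\to0$. Since $|F_i^\varepsilon-F_i|\le\varepsilon$, the limit satisfies

$$\sum_iG_i(\theta_i)=1,\qquad\theta_i\ge\underline\theta_i,\qquad F_i(\theta_i)\ge u.$$

If $G_i(\theta_i)>\rho\beta_i$, then $\theta_i>\underline\theta_i$. In that case $\theta_i^\varepsilon>\underline\theta_i$ eventually, and so $F_i(\theta_i)=u=\min_jF_j(\theta_j)$. This proves (1).

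**Step 2: Properties of the mechanism.** Each $x_i$ takes values in $\{0,1\}$, vanishes when $r_i>0$, and is non-increasing in every coordinate. The mechanism is therefore DSIC, and

$$\mathbb E\sum_ix_i(\boldsymbol t+\boldsymbol\tau)\le\mathbb E\sum_ix_i(\boldsymbol t)=\sum_ie_i=1.$$

It is $\rho$-fair because $\mathbb E[x_i(\boldsymbol t)]=e_i\ge\rho\beta_i$. ∎

### A.2 Proof of Lemma 1

We use Chebyshev's association inequality: if $f$ is bounded and non-increasing and $g$ is bounded and non-decreasing, then $\mathbb E[f(X)g(X)]\le\mathbb E[f(X)]\,\mathbb E[g(X)]$. It follows by taking expectations in $(f(X)-f(X'))(g(X)-g(X'))\le0$, where $X'$ is an independent copy of $X$.

Let $I$ be the indicator that $i$ is $q$-late. Since $0\le x_i\le1$,

$$x_i(\boldsymbol t)\,\mathbb I[w=i]\le x_i(\boldsymbol t)\,I+\mathbb I[w=i]\,(1-I). \tag{2}$$

Given $\boldsymbol t_{-i}$, the credit $x_i$ is non-increasing in $t_i$. The indicator $I$ is non-decreasing in $t_i$ and, by independence, has conditional mean $q$. Thus $\mathbb E[x_iI]\le q\,\mathbb E[x_i]$. Taking expectations in (2) proves the inequality.

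Now let $x_i=\mathbb I[\max_{j\ne i}t_j\le\theta]$ and $q=1-F_i(\theta)$. The event $\{I=1\}$ is contained in $\{t_i>\theta\}$, and both have probability $q$, so they agree almost surely. If $t_i>\theta$, then $x_i=1$ implies $w=i$. If $t_i\le\theta$, then $w=i$ implies $x_i=1$. Hence (2) is almost surely an equality. Finally, $x_i$ and $I$ are independent, so $\mathbb E[x_iI]=q\,\mathbb E[x_i]$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal M$ be feasible, DSIC and $\rho$-fair, with expected credits $e_i$. The numbers $e_i-\rho\beta_i$ are non-negative and sum to at most $1-\rho$. For every $\boldsymbol q\in[0,1]^n$, Lemma 1 gives

$$\mathrm{ACC}(\mathcal M;\boldsymbol F)\le\sum_iq_i(e_i-\rho\beta_i)+\sum_i\big(\rho q_i\beta_i+\ell_i(q_i)\big)\le D_\rho(\boldsymbol q;\boldsymbol F).$$

By Proposition 1, we may take $\mathcal M=\mathrm{QVM}_\rho$ and $q_i=1-F_i(\theta_i)$. The first inequality is then tight by Lemma 1, and the second is tight by (1). ∎

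### A.4 Proof of Theorem 2

Given $\boldsymbol q$, call platform $i$ *late* if it is $q_i$-late, and let $C_i=\rho q_i+\mathbb I[i\text{ is not late}]$. Splitting according to the value of $w$ gives

$$D_\rho(\boldsymbol q;\boldsymbol F)=(1-\rho)\max_iq_i+\mathbb E[C_w]. \tag{3}$$

Let $Z=\rho q_i$ if $i$ is the smallest index of a late platform, and let $Z=1+\rho q_1$ if no platform is late. Platforms are late independently, with probabilities $q_i$. Therefore

$$\Phi_\rho(\boldsymbol q)=(1-\rho)\max_iq_i+\mathbb E[Z]. \tag{4}$$

**Step 1: Lower bound.** Fix $\boldsymbol F$, let $\boldsymbol q$ minimize $D_\rho(\cdot\,;\boldsymbol F)$, and relabel the platforms so that $q_1\le\dots\le q_n$. Late platforms have cost at most $1$, and the others have cost at least $1$. Hence $Z=\min_iC_i\le C_w$. By Theorem 1, (3) and (4),

$$\mathrm{OPT}_\rho(\boldsymbol F)=D_\rho(\boldsymbol q;\boldsymbol F)\ge\Phi_\rho(\boldsymbol q). \tag{5}$$

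**Step 2: Tightness.** Take any $\boldsymbol q\in[0,1]^n$, not necessarily sorted. Under $\boldsymbol F^{\boldsymbol q}$, almost surely, platform $i$ is late exactly when $t_i\in(-i,-i+1)$. So $w$ is the smallest index of a late platform, and $w=1$ if there is none. This means that $C_w=Z$, and therefore

$$\mathrm{OPT}_\rho(\boldsymbol F^{\boldsymbol q})\le D_\rho(\boldsymbol q;\boldsymbol F^{\boldsymbol q})=\Phi_\rho(\boldsymbol q). \tag{6}$$

The continuous function $\Phi_\rho$ has a minimizer on $[0,1]^n$. Applying (6) to it and comparing with (5) finishes the proof. ∎

### A.5 Proof of Theorem 3

With $\lambda=\max_iq_i$, we have $\Phi_0(\boldsymbol q)\ge\lambda+(1-\lambda)^n$, with equality when all $q_i$ equal $\lambda$. This convex function of $\lambda$ is minimized where $n(1-\lambda)^{n-1}=1$. Writing $z=n^{-1/(n-1)}$, the minimum is $1-z+z/n$. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

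**Step 1: The exact value.** By Theorems 1 and 2, the worst-case accuracy of PVM is $\min\Phi_1$. For $q\in[0,1]$, let $T_q(v)=q^2+(1-q)v$. This is non-decreasing in $v$, and

$$T_{q_1}\circ\dots\circ T_{q_n}(v)=\sum_iq_i^2S_{i-1}+vS_n. \tag{7}$$

In particular, $\Phi_1(\boldsymbol q)=T_{q_1}\circ\dots\circ T_{q_n}(1+q_1)$.

For $v\in[0,2]$, the minimum of $T_q(v)$ over $q\in[0,1]$ is $\phi(v)$, attained at $q=v/2$. The map $\phi$ is increasing from $[0,2]$ onto $[0,1]$. Fixing $q_1=p$ and minimizing over $q_n,\dots,q_2$ in turn therefore gives $T_p(\phi^{n-1}(1+p))$. This proves the formula.

**Step 2: The estimates.** Let $y_k=4/\phi^k(1)$. Then $y_0=4$ and

$$y_{k+1}=y_k+1+\frac1{y_k-1}.$$

So $y_k\ge k+4$, and by monotonicity

$$\phi^k(v)\le\frac4{k+4}\qquad\text{for all }v\in[0,1],\ k\ge0. \tag{8}$$

Substituting $y_k\ge k+4$ into the recursion gives

$$y_n\le n+4+\sum_{k=0}^{n-1}\frac1{k+3}\le n+4+\ln\frac{n+2}2\le n+4+\ln n.$$

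The choice $p=0$ shows that $A_n(1)\le\phi^{n-1}(1)\le4/(n+3)$. For every $p$,

$$T_p(\phi^{n-1}(1+p))\ge T_p(\phi^{n-1}(1))\ge\phi^n(1)=4/y_n,$$

which gives the lower bound.

**Step 3: The corollary.** For $n=4$, take $p=0.2$. The successive iterates of $1.2$ under $\phi$ are $0.84$, $0.6636$ and $0.55350876$. Hence

$$A_4(1)\le0.04+0.8\cdot0.55350876<0.483<361/729.$$

For $21\le n\le32$, we have $A_n(1)\le1/6<(19/27)^5$.

If $k=\lceil\log_2n\rceil\ge6$, then $A_n(1)\le4/(2^{k-1}+4)$. At $k=6$ this bound is $1/9<(19/27)^6$. Each increment of $k$ multiplies it by at most $36/68<19/27$. ∎

### A.7 Proof of Theorem 5

The following estimate is also used in the proof of Theorem 6.

**Lemma 2.** Let $0<\varepsilon\le\frac12$, $\rho\in[0,1]$ and $\boldsymbol q\in[0,1]^n$, and suppose that $\Phi_\rho(\boldsymbol q)\le\varepsilon^4$. Then some $m\in[n]$ satisfies

$$S_m\ge\frac{\varepsilon^2}2\qquad\text{and}\qquad\sum_{i\le m}q_i^2S_{i-1}\ge\frac{4(1-\varepsilon)^4}m .$$

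*Proof.* Since $S_n\le\Phi_\rho(\boldsymbol q)\le\varepsilon^2$, there is a first index $m\ge1$ with $S_m\le\varepsilon^2$. For $i\le m$ we have $S_{i-1}>\varepsilon^2$, so

$$\varepsilon^4\ge(1-\rho)q_i+\rho q_i^2S_{i-1}\ge\varepsilon^2q_i^2.$$

Thus $q_i\le\varepsilon$ for $i\le m$. In particular, $S_m\ge(1-\varepsilon)\varepsilon^2\ge\varepsilon^2/2$. Also, for $i\le m$,

$$q_i\sqrt{S_{i-1}}=\big(1+\sqrt{1-q_i}\big)\big(\sqrt{S_{i-1}}-\sqrt{S_i}\big)\ge2(1-\varepsilon)\big(\sqrt{S_{i-1}}-\sqrt{S_i}\big).$$

Summing gives $\sum_{i\le m}q_i\sqrt{S_{i-1}}\ge2(1-\varepsilon)^2$, and Cauchy–Schwarz finishes the proof. ∎

Now write $L=\ln n$, $a=2\sqrt\rho$ and $b=\sqrt{(1-\rho)L}$. Fix $\varepsilon\in(0,\frac13)$. Below, $n$ is large in terms of $\varepsilon$ alone.

**Step 1: Lower bound.** Let $\boldsymbol q$ minimize $\Phi_\rho$, and let $\lambda=\max_iq_i$. Comparing with the constant vector with entries $L/n$ gives

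$$S_n\le\Phi_\rho(\boldsymbol q)\le\frac{L+2}n\le\varepsilon^4.$$

Take $m$ from Lemma 2. Then

$$\frac{S_n}{S_m}\le\frac{2(L+2)}{\varepsilon^2n}\le n^{-(1-\varepsilon)}.$$

Hence $m<n$ and $(1-\lambda)^{n-m}\le n^{-(1-\varepsilon)}$. Using $1-\exp(-x)\ge x/(1+x)$ with $x=(1-\varepsilon)L/(n-m)$, we obtain

$$\lambda\ge\frac{(1-\varepsilon)L}{n-m+L}.$$

By Lemma 2 and Cauchy–Schwarz,

$$A_n(\rho)\ge(1-\varepsilon)^4\Big(\frac{a^2}m+\frac{b^2}{n-m+L}\Big)\ge(1-\varepsilon)^4\,\frac{(a+b)^2}{n+L}.$$

**Step 2: Upper bound.** This time let

$$m=\Big\lceil\varepsilon n+(1-3\varepsilon)\frac{an}{a+b}\Big\rceil,\qquad k=n-m\ge\varepsilon n+(1-3\varepsilon)\frac{bn}{a+b},$$

and let $\lambda=(1+\varepsilon)L/k\le1$. Set $q_i=\frac12\phi^{m-i}(\lambda)$ for $i\le m$, and $q_i=\lambda$ for $i>m$. Then $\max_iq_i=\lambda$ and $S_n\le\exp(-\lambda k)=n^{-1-\varepsilon}$. Since $T_\lambda(\lambda)=\lambda$, equations (7) and (8) give

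$$\sum_iq_i^2S_{i-1}\le T_{q_1}\circ\dots\circ T_{q_n}(\lambda)=\phi^m(\lambda)\le\frac4m.$$

Therefore

$$A_n(\rho)\le\frac{a^2}m+(1+\varepsilon)\frac{b^2}k+2n^{-1-\varepsilon}\le\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac{(a+b)^2}n+2n^{-1-\varepsilon}.$$

Because $(a+b)^2\ge\min\{4,L\}$, the last term is negligible uniformly in $\rho$. Letting $n\to\infty$ and then $\varepsilon\to0$ in both steps proves the theorem. ∎

### A.8 Proof of Theorem 6

By Theorem 1, the accuracy of PVM is $\mathrm{OPT}_1(\boldsymbol F)$.

**Step 1: Lower bound.** Let $q_1=p=2/\sqrt{n+2}$, and choose $q_2,\dots,q_n$ optimally as in Appendix A.6. Since $\phi(1+p)\le1$, equations (6) and (8) give

$$\mathrm{OPT}_1(\boldsymbol F^{\boldsymbol q})\le p^2+\phi^{n-1}(1+p)\le p^2+\frac4{n+2}=2p^2.$$

The mechanism with $x_1=\mathbb I[r_1\le0]$ and all other credits zero is feasible and DSIC. Its accuracy on this prior is $\beta_1\ge p$. Hence $R_n\ge1/(2p)=\sqrt{n+2}/4$.

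**Step 2: A bound on the optimum.** Fix any prior, and write $V=\mathrm{OPT}_1(\boldsymbol F)$. Let $\boldsymbol q$ minimize $D_1(\cdot\,;\boldsymbol F)$, with the platforms labelled so that $q_1\le\dots\le q_n$. Then $V=\sum_i(q_i\beta_i+\ell_i(q_i))$. For $\delta\ge0$, put

$$B=\{i:q_i>\delta\},\qquad V_B=\sum_{i\in B}q_i\beta_i\le V.$$

Consider a feasible DSIC mechanism with expected credits $e_i$. Platform $i$ contributes at most $\beta_i$ to its accuracy. Together with Lemma 1, this bounds the contribution by $\ell_i(q_i)+\min\{\beta_i,q_ie_i\}$. The minimum is at most $\delta e_i$ for $i\notin B$, and at most $\sqrt{q_i\beta_ie_i}$ for $i\in B$. Since $\sum_ie_i\le1$, Cauchy–Schwarz gives

$$\mathrm{OPT}_0(\boldsymbol F)\le V+\delta+\sqrt{V_B}. \tag{9}$$

If $V\ge16/n$, taking $\delta=0$ yields $\mathrm{OPT}_0(\boldsymbol F)/V\le1+V^{-1/2}\le1+\sqrt n/4$, as required.

**Step 3: The case $V<16/n$.** Let $n\ge4096$, $\varepsilon=n^{-1/6}$ and $\delta=32/(\varepsilon^2n)$. By (5), $\Phi_1(\boldsymbol q)\le V\le\varepsilon^4$, so Lemma 2 supplies an index $m$. We have

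$$\Pr[w\in B]\le V_B/\delta\le\varepsilon^2/2\le S_m.$$

Let $E=\{w\notin B\}$, and let $E_0$ be the event that one of the platforms $1,\dots,m$ is late. Then $\Pr[E]\ge1-S_m=\Pr[E_0]$.

Take $C_i$ and $Z$ as in Appendix A.4, with $\rho=1$. We have $Z\le q_m$ on $E_0$ and $Z\ge q_m$ off $E_0$. Thus $(Z-q_m)(\mathbb I_E-\mathbb I_{E_0})\ge0$, and taking expectations gives $\mathbb E[Z\,\mathbb I_E]\ge\mathbb E[Z\,\mathbb I_{E_0}]$. Consequently,

$$V-V_B\ge\mathbb E[C_w\mathbb I_E]\ge\mathbb E[Z\,\mathbb I_{E_0}]=\sum_{i\le m}q_i^2S_{i-1}\ge\kappa,\qquad\text{where }\kappa=\frac{4(1-\varepsilon)^4}n.$$

It follows that $V\ge\kappa$ and $V\ge2\sqrt{\kappa V_B}$. Dividing (9) by $V$,

$$\frac{\mathrm{OPT}_0(\boldsymbol F)}V\le1+\frac\delta\kappa+\frac1{2\sqrt\kappa}=1+\frac8{\varepsilon^2(1-\varepsilon)^4}+\frac{\sqrt n}{4(1-\varepsilon)^2}=\frac{\sqrt n}4+O(n^{1/3}).\qquad∎$$

## B Missing Proofs in Section 4

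### B.1 Proof of Proposition 2

**Step 1: Lower bound.** The rule $x_i=\beta_i\,\mathbb I[r_i\le0]$ is feasible, DSIC and $1$-fair. Its accuracy is $\sum_i\beta_i^2\ge1/n$.

**Step 2: The density.** For a function $f$ from the $(n-1)$-subsets of $[N]$ to $[0,1]$ and an $n$-subset $K\subseteq[N]$, let

$$g(f,K)=f(K\setminus\{\max K\})-\frac1n\sum_{k\in K}f(K\setminus\{k\}).$$

Color each $(n-1)$-subset $J$ by $\lfloor f(J)/\varepsilon\rfloor$. By the finite Ramsey theorem, if $N$ is large in terms of $n$ and $\varepsilon$, then some $n$-subset $K$ has all its $(n-1)$-subsets of one color. For this set, $g(f,K)\le\varepsilon$. Since $g$ is linear in $f$, the minimax theorem gives a distribution $\mu$ with

$$\mathbb E_{K\sim\mu}[g(f,K)]\le\varepsilon\qquad\text{for all }f. \tag{10}$$

Draw $K\sim\mu$ and list its elements in uniformly random order as $k_1,\dots,k_n$. Set $t_i=k_i-N-U_i$, where the $U_i$ are fresh independent uniform variables on $(0,1)$. The vector $\boldsymbol t$ has an exchangeable density on $(-\infty,0]^n$.

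**Step 3: Upper bound.** Given a feasible DSIC mechanism, let $\bar x_i(\boldsymbol t_{-i})=\mathbb E[x_i(\boldsymbol t)\mid\boldsymbol t_{-i}]\in[0,1]$. Chebyshev's association inequality, applied conditionally on $\boldsymbol t_{-i}$, gives

$$\mathbb E\big[x_i\,\mathbb I[w=i]\big]\le\mathbb E\big[\bar x_i\,\mathbb I[w=i]\big].$$

Given $(K,k_i)$, the law of $\boldsymbol t_{-i}$ depends only on $J=K\setminus\{k_i\}$. Let $f_i(J)$ be the mean of $\bar x_i$ under that law. Since $w=i$ exactly when $k_i=\max K$,

$$\mathbb E\big[\bar x_i\,\mathbb I[w=i]\big]=\frac1n\mathbb E\big[f_i(K\setminus\{\max K\})\big],\qquad\mathbb E[x_i]=\frac1n\mathbb E\sum_{k\in K}f_i(K\setminus\{k\}).$$

By (10), platform $i$ contributes at most $(\mathbb E[x_i]+\varepsilon)/n$ to the accuracy. Summing over $i$ and using feasibility gives accuracy at most $1/n+\varepsilon$. ∎
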